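\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Q}{Q^p(n,sn)}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Sharp Thresholds for Separation and Shattering in\\ Random and Planted Variable-Width XOR Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashing-based counters and samplers use random XOR-clauses that contain each of $n$ variables independently with probability $p$. For $sn$ such clauses, with $s\in(0,1)$ fixed, Dudek, Meel and Vardi proved that all solutions are $\Omega(n)$ apart when $(2+\eps)\ln(sn)/(sn)\le p\le 1/2$, and left smaller $p$ open. We show that this property has its sharp threshold at $p=\ln n/(sn)$ and find its limiting probability in the critical window. For all $p\le1/2$ with $np\to\infty$, we show that with high probability the solutions, if any exist, form exponentially many clusters at distance $(\delta-o(1))n$, while steps of length $(\delta+o(1))n$ connect them all. Here $\delta$ is the Gilbert--Varshamov distance. Finally, for formulas with a planted solution and $p=d/n$, we locate the onset of shattering at an explicit constant $d_s$. For $d<d_s$, steps of length $O(\log n)$ connect all solutions. For $d>d_s$, there are exponentially many $O(\log n)$-connected clusters at linear distance.
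\end{abstract}

\section{Introduction}

The difficulty of a random constraint-satisfaction problem is often linked to the geometry of its solutions. As constraints are added, the solution space may `shatter' into exponentially many clusters at linear Hamming distance from one another. For XOR formulas of fixed width $k\ge3$ this transition is well understood. Achlioptas and Molloy \cite{AM} and Ibrahimi, Kanoria, Kraning and Montanari \cite{IKKM} showed that it coincides with the appearance of a 2-core. Later work treats the critical window \cite{GM} and other finite fields \cite{ACGM}.

Hashing-based algorithms for counting and sampling use a different kind of XOR-clause, in which each variable appears independently with probability $p$. Dudek, Meel and Vardi \cite{DMV} observed that a solver scales exponentially on conjunctions of such clauses with random CNF-clauses. Towards an explanation, they proved that the solutions of $sn$ such XOR-clauses are pairwise $\Omega(n)$ apart if $(2+\eps)\ln(sn)/(sn)\le p\le1/2$. Their proof rests on an estimate of Zhao, Chaturapruek, Sabharwal and Ermon \cite{ZCSE}, who also identified untouched variables as the obstacle to hashing with $p\ll\ln n/n$. The question of whether separation persists for smaller $p$, or gives way to clusters, is posed in \cite{DMV}.

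Two other lines of work bear on this question. In coding theory, a uniformly random linear code (essentially the case $p=1/2$) is known to have the Gilbert--Varshamov distance \cite{BF,HHLT}. Average weight distributions of sparse ensembles are computed in \cite{LS,Wad}. Mosheiff et al.\ \cite{MRRSW} and Silas \cite{Silas} show that random LDPC codes match the threshold rates of random linear codes, for distance among other properties. In random matrix theory, the asymptotic rank is known for bounded average width \cite{CEGHR}, and Coja-Oghlan, Cooley, Kang, Lee and Ravelomanana \cite{CCKLR} determined the frozen variables and the overlap of two random solutions for square systems with $p=d/n$. To our knowledge, the cluster structure of the variable-width model has not been determined.

This paper answers the question of \cite{DMV}. Fix $s\in(0,1)$ and let $\delta\in(0,1/2)$ have binary entropy $s$. Our results, stated in Section~\ref{sec:theory}, are as follows.
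\begin{enumerate}
\item[1.] For $p\le1/2$, the solutions are pairwise $\Omega(n)$ apart with high probability exactly when $snp-\ln n\to\infty$ (leaving aside vacuous separation of unsatisfiable formulas). The minimum distance is then $(\delta+o(1))n$. We also treat the critical window and the range $p>1/2$.
\item[2.] Shattering survives below this threshold. If $p\le 1/2$ and $np\to\infty$, however slowly, then the solutions (if any exist) form $2^{(1-s+o(1))n}$ clusters. We determine asymptotically both the step length needed to move within a cluster and the step length needed to move between clusters.
\item[3.] For formulas with a planted solution, shattering begins at $p=d_s/n$ for an explicit constant $d_s$. For example, $d_{1/2}\approx9.26$. Planting is needed here because at this width the unplanted formula is unsatisfiable with high probability.
\end{enumerate}
The location of the first threshold comes from a refined first-moment calculation. Most of the work goes into the second and third results.

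\section{Notations and Preliminaries}

Unless stated otherwise, $s\in(0,1)$ is fixed, $m=\lceil sn\rceil$ and $p=p(n)$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to 1 as $n\to\infty$. We write $|z|$ for Hamming weight, $\Po(\lambda)$ for a Poisson variable of mean $\lambda$, and $H$ for binary entropy in bits. The number $\delta\in(0,1/2)$ is defined by $H(\delta)=s$. For fixed $\lambda\le1/2$, a Hamming ball of radius $\lambda n$ has between $2^{H(\lambda)n-o(n)}$ and $2^{H(\lambda)n}$ points.

The random XOR formula $\Q$ is the system $A\sigma=b$ over $\F$, where the $m\times n$ matrix $A$ has independent Bernoulli$(p)$ entries and $b$ is uniform and independent of $A$. The \emph{planted} formula has the same matrix, with $b=A\sigma_0$ for a uniform assignment $\sigma_0$. A \emph{random $k$-CNF-XOR formula} is the conjunction of $\Q$ with $\lceil rn\rceil$ independent uniform $k$-clauses, where $k$ and $r$ are fixed.

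Two solutions are \emph{$R$-connected} if they are joined by a sequence of solutions in which each step changes at most $R$ variables. We call the equivalence classes \emph{$R$-clusters}. Distinct $R$-clusters are at distance greater than $R$. Put
\[
K=\ker A,\qquad K_R=\mathrm{span}\{z\in K:|z|\le R\}.
\]
Whenever $A\sigma=b$ is satisfiable, its solutions form a coset of $K$ and its $R$-clusters are cosets of $K_R$. In particular, if $K_R=K_{R'}$ with $R<R'$, then the $R$-clusters are more than $R'$ apart. Statements about $K$ therefore describe every satisfiable right-hand side at once, including the planted one.

A \emph{circuit} is a nonzero vector of $K$ with minimal support. Every vector of $K$ is a sum of circuits with disjoint supports. A row of $A$ is orthogonal to a fixed vector of weight $w$ with probability
\begin{equation}\label{eq:pi}
\pi_w=\tfrac12\bigl(1+(1-2p)^w\bigr).
\end{equation}

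The result that we improve is the following. We read its logarithm as natural.

\begin{theorem}[\cite{DMV}]\label{thm:old}
If $\rho>2$ and $\rho\ln(sn)/(sn)\le p\le1/2$ for all large $n$, then w.h.p.\ any two solutions of $\Q$ are at distance $\Omega(n)$.
\end{theorem}

The constant that its proof gives in $\Omega(n)$ is less than $\delta/2$, and tends to 0 as $\rho\to2$.

\section{The Separation and Shattering of the XOR Solution Space}\label{sec:theory}

Our first theorem makes both the hypothesis and the conclusion of Theorem~\ref{thm:old} sharp. Let $D$ be the least weight of a nonzero vector of $K$, that is, the least distance between two solutions.

\begin{theorem}\label{thm:sep}
Let $q=q(n)\in[0,1/2]$ satisfy $snq-\ln n\to c\in[-\infty,\infty]$, and let $p=q$ or $p=1-q$. For every $\eps>0$, w.h.p.\ either $D\le2$ or $|D-\delta n|\le\eps n$. Moreover,
\[
\lim_{n\to\infty}\Pr[D>2]=
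\begin{cases}
\exp(-e^{-c})&\text{if }p=q,\\
(1+e^{-c})\exp(-e^{-c})&\text{if }p=1-q,
\end{cases}
\]
where both expressions mean $0$ at $c=-\infty$ and $1$ at $c=\infty$. If $c>-\infty$, then $\Q$ is w.h.p.\ satisfiable.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:window} gives the limit and the lower bound on $D$. For $c>-\infty$, Lemma~\ref{lem:span} gives the upper bound on $D$, since $K\neq\{0\}$, and Lemma~\ref{lem:sat} gives satisfiability.
\end{proof}

Below this threshold, isolated solutions grow into small clusters, but the distance between clusters is unchanged to first order.

\begin{theorem}\label{thm:grow}
Let $p\le1/2$, $np\to\infty$ and $\eps\in(0,\delta)$, and put $L=\ln n/(snp)$. Then w.h.p.:
\begin{enumerate}
\item $K_{(1+\eps)L}=K_{(\delta-\eps)n}$. This space is supported on at most $ne^{-(1-\eps)snp}=o(n)$ variables and has $2^{(1-s+o(1))n}$ cosets in $K$.
\item $K_{(\delta+\eps)n}=K$.
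\item If $w=\lfloor(1-\eps)L\rfloor\ge1$, then $K_{w-1}\ne K_w$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:circuits} together with the rank estimate in Lemma~\ref{lem:span}. Parts (b) and (c) are contained in Lemmas~\ref{lem:span} and~\ref{lem:paths}.
\end{proof}

Thus the clusters are the same for all step lengths from $(1+\eps)L$ to $(\delta-\eps)n$, and they have all merged by step length $(\delta+\eps)n$.

We turn to bounded expected width, $np\to d$. The function $x^{-2}e^{x-1/x}$ has logarithmic derivative $(1-1/x)^2$, so it is strictly increasing. It tends to 0 at 0 and equals 1 at 1. We may therefore define $\xi\in(0,1)$ and $d_s$ by
\begin{equation}\label{eq:ds}
\xi^{-2}e^{\xi-1/\xi}=s,\qquad d_s=\xi e^{1/\xi}.
\end{equation}
Among the solutions of
\begin{equation}\label{eq:fix}
x=de^{-y},\qquad y=sde^{-x},
\end{equation}
let $(x_+,y_+)$ have the largest $y$ and $(x_-,y_-)$ the smallest. Put
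\[
\Phi(x)=\exp(-sde^{-x})+s(1+x)e^{-x}-s,\qquad \Sigma=\Phi(x_-)-\Phi(x_+).
\]

\begin{theorem}\label{thm:const}
Let $np\to d\in(0,\infty)$ with $d\ne d_s$. There are constants $c_0,C_0,\gamma>0$, depending only on $s$ and $d$, such that w.h.p.
\[
K_{c_0\ln n}\subsetneq K_{C_0\ln n}=K_{\gamma n}.
\]
\begin{enumerate}
\item If $d<d_s$, then w.h.p.\ all solutions of the planted formula are $(C_0\ln n)$-connected.
\item If $d>d_s$, then $\Sigma>0$, and w.h.p.\ the planted formula has at least $2^{(\Sigma-o(1))n}$ distinct $(C_0\ln n)$-clusters, any two of which are more than $\gamma n$ apart.
\end{enumerate}
\end{theorem}
\begin{proof}
The strict inclusion follows from Lemma~\ref{lem:paths}, the positivity of $\Sigma$ from Lemma~\ref{lem:fix}, and the remaining assertions from Lemma~\ref{lem:final}.
\end{proof}

For unplanted formulas we obtain a version of Theorem~\ref{thm:old} with no lower bound on $p$.

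\begin{corollary}
Let $p=p(n)\in[0,1/2]$ be arbitrary and let $\eps\in(0,\delta)$.
\begin{enumerate}
\item W.h.p.\ either $\Q$ is unsatisfiable, or it has $2^{(1-s+o(1))n}$ distinct $\lfloor1/s\rfloor$-clusters, of diameter $o(n)$ and pairwise more than $(\delta-\eps)n$ apart. Consequently the solutions of its conjunction with any CNF formula split into sets with these diameter and distance bounds.
\item If $snp-\ln n\to\infty$, then w.h.p.\ any two solutions of a random $k$-CNF-XOR formula are at least $(\delta-\eps)n$ apart. If $snp-\ln n\to-\infty$, then w.h.p.\ each of its solutions is at distance 1 from another.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Choose $\eta\in(0,\eps)$ with $(1+\eta)/((1-\eta)s)<\lfloor1/s\rfloor+1$. Along those $n$ with $np\le(1-\eta)\ln n$, apply Lemma~\ref{lem:sat}. Along the others, apply Theorem~\ref{thm:grow} with $\eta$ in place of $\eps$.

(b) The first claim follows from Theorem~\ref{thm:sep}. In the second case, the number of variables in no XOR-clause tends to infinity in probability. Independently, the variables in no $k$-clause form a permutation-invariant random set, w.h.p.\ of size $(e^{-kr}+o(1))n$. So w.h.p.\ some variable occurs in no clause at all.
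\end{proof}

\subsection{Proofs for Growing Width}

The proof of Theorem~\ref{thm:old} counts all light vectors of $K$. Below the separation threshold, sums of unrelated small circuits make this count large, so we count circuits only. We allow any aspect ratio in order to apply the result to $A^{\mathsf T}$ as well.

\begin{lemma}\label{lem:circuits}
Let $m/n\to s\in(0,\infty)$, $p\le1/2$ and $\mu=mp\to\infty$. Fix $\eps\in(0,1)$ and $\lambda\in(0,1]$ with $H(\min(\lambda,1/2))<s$. Then w.h.p.\ every circuit of weight at most $\lambda n$ has weight at most $(1+\eps)\ln n/\mu$, and these circuits have total weight at most $ne^{-(1-\eps)\mu}$.
\end{lemma}
\begin{proof}
Let $N_w$ be the expected number of circuits of weight $w$. The $w$ columns of such a circuit have rank $w-1$, so at least $w-1$ rows have two or more ones in these columns. Using $\pi_w\ge1/2$ and $w!\ge(w/e)^w$, we get
\[
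wN_w\le w\binom nw\binom m{w-1}\left(\binom w2p^2\right)^{w-1}\pi_w^{m-w+1}
\le ne^{2w}(nmp^2)^{w-1}\pi_w^m .
\]
Here $nmp^2=O(\mu^2)$ and $\pi_w\le e^{-pw}\cosh(pw)\le e^{-pw+(pw)^2/2}$. Hence, for large $n$,
\begin{equation}\label{eq:small}
wN_w\le ne^{-(1-\eps/2)\mu w}\qquad\text{for }1\le w\le\eps/(2p).
\end{equation}
For $w>\eps/(2p)$ we have $\pi_w\le a:=(1+e^{-\eps})/2<1$. Choose $\gamma\in(0,1/2)$ with $2^{H(\gamma)}a^s<1$. The sum of $N_w$ over $\eps/(2p)<w\le\gamma n$ is at most $2^{H(\gamma)n}a^m=o(1)$. The sum over $\gamma n<w\le\lambda n$ is at most
\[
2^{H(\min(\lambda,1/2))n-m}\bigl(1+e^{-2\gamma np}\bigr)^m=o(1).
\]
So w.h.p.\ only weights covered by \eqref{eq:small} occur. The sum of \eqref{eq:small} over $w>(1+\eps)\ln n/\mu$ is at most $2n^{1-(1-\eps/2)(1+\eps)}=o(1)$. Its sum over all $w\ge1$ is at most $2ne^{-(1-\eps/2)\mu}$. Markov's inequality gives both claims.
\end{proof}

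The next lemma shows that vectors of weight just above $\delta n$ span $K$. A second-moment estimate at these densities loses a factor $e^{o(n)}$. We absorb the loss by concentration of measure, in the manner of the blowing-up lemma \cite{AGK}. McDiarmid's inequality \cite{McD} says that a 1-Lipschitz function on $\F^N$ exceeds its mean by $a$ on at most a fraction $e^{-2a^2/N}$ of the points, and likewise for the lower tail. Applied to the distance from a set $X$, it gives
\begin{equation}\label{eq:iso}
\frac{|X|}{2^N}\cdot\frac{|Y|}{2^N}\le e^{-a^2/N}\qquad\text{if }X,Y\subseteq\F^N\text{ are at distance at least }a.
\end{equation}

\begin{lemma}\label{lem:span}
If $n\min(p,1-p)\to\infty$ and $\eps>0$, then w.h.p.\ $\mathrm{rank}\,A=m-o(n)$ and $K_{(\delta+\eps)n}=K$.
\end{lemma}
\begin{proof}
It suffices to show $K_R=K$ for $R=(\delta+3\eps)n$ when $\delta+\eps<1/2$. Choose $\beta\in(0,\eps^2/4)$ and $\gamma\in(0,1/2)$ with $(1-\beta)H(\delta+\eps)>s+H(\gamma)$. Write $A=[A'\mid A'']$, where $A''$ consists of $J=\lceil2/\eps^2\rceil$ groups of $\ell=\lfloor\beta n/J\rfloor$ columns and $A'$ has the other $N$ columns. By \eqref{eq:pi}, for every fixed $a>0$,
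\begin{equation}\label{eq:flat}
\Pr[Az=b]\le2^{-m}\bigl(1+|1-2p|^{an}\bigr)^m=2^{-m}e^{o(n)}\qquad\text{for all $b$ and all $z$ with }|z|\ge an.
\end{equation}

\emph{Step 1: light vectors have many images.} Let $S\subseteq\F^N$ be the ball of radius $(\delta+\eps)N$ about 0. For large $n$ we have $|S|\ge2^{m+H(\gamma)n}$. Separating pairs at distance at most $\gamma n$ from the rest, the expected number of $(v,v')\in S^2$ with $A'v=A'v'$ is at most
\[
|S|2^{H(\gamma)n}+|S|^22^{-m}e^{o(n)}\le|S|^22^{-m}e^{o(n)}.
\]
By the Markov and Cauchy--Schwarz inequalities, w.h.p.\ $|A'S|\ge2^me^{-o(n)}$. Fix such an $A'$. Its image has codimension $h=o(n)$, which proves the claim about the rank.

\emph{Step 2: few images are missed.} For $u\in\F^N$ let $\phi_u(v)=(A'v,\,u\cdot v)$. Let $X_u=\phi_u^{-1}(\phi_u(S))$. Let $Y_u$ be the union of those fibres of $\phi_u$ that contain no vector of weight at most $(\delta+2\eps)n$. By linearity, $X_u$ and $Y_u$ are more than $\eps n$ apart. The density of $X_u$ is at least $|A'S|/2^{m+1}\ge e^{-o(n)}$, so by \eqref{eq:iso} the density of $Y_u$ is at most $e^{-\eps^2n+o(n)}$. There are at most $2^{m+1}$ nonempty fibres, all of equal size. Hence, uniformly in $u$,
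\[
|A'Y_u|\le2^{m}e^{-\eps^2n+o(n)}.
\]

\emph{Step 3: the remaining columns avoid the missed images.} Call $z\in\F^{J\ell}$ \emph{large} if $|z|\ge\ell/3$. For fixed $u$, by \eqref{eq:flat} and a union bound over at most $2^{\beta n}$ vectors, the probability that $A''z\in A'Y_u$ for some large $z$ is at most $e^{-\eps^2n/2}$. The groups are independent and $2^Ne^{-J\eps^2n/2}=o(1)$. So w.h.p.\ both of the following hold:
\begin{itemize}
\item[(i)] no large $z$ has $A''z\in A'Y_0$;
\item[(ii)] for every $u$ there is a group that supports no large $z$ with $A''z\in A'Y_u$.
\end{itemize}

\emph{Step 4: spanning.} The projection of $K$ onto the last $J\ell$ coordinates is $Z=\{z:A''z\in\mathrm{im}\,A'\}$. The vectors of $Z$ supported in a given group form a space of dimension at least $\ell-h$, so one of them has weight at least $\ell-h\ge2\ell/3$. Adding such a vector to any vector that is not large makes it large. Thus $Z$ is spanned by its large vectors. By (i), each of these extends to a vector of $K$ of weight at most $R$. So $K_R$ projects onto $Z$.

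It remains to show that $V=\{v:(v,0)\in K_R\}$ is all of $\ker A'$. If not, choose $u$ orthogonal to $V$ but not to $\ker A'$. By (ii) there is $z\in Z$ with $A''z\notin A'Y_u$. The form $u\cdot v$ takes both values on the solutions of $A'v=A''z$, and none of these solutions is in $Y_u$. So there are solutions $v_0,v_1$ of weight at most $(\delta+2\eps)n$ with $u\cdot v_i=i$. Then $(v_0,z),(v_1,z)\in K_R$, so $v_0+v_1\in V$. This contradicts $u\cdot(v_0+v_1)=1$.
\end{proof}

The rank threshold at $\ln n/n$ is classical \cite{Kol}. We include the short deduction of the form that we need.

\begin{lemma}\label{lem:sat}
If $n\min(p,1-p)-\ln n\to\infty$, then $\Q$ is w.h.p.\ satisfiable. If $np-\ln n\to-\infty$, then it is w.h.p.\ unsatisfiable.
\end{lemma}
\begin{proof}
For the first claim we show that $A$ has full row rank. If $p\le1/2$, Lemma~\ref{lem:circuits} applied to $A^{\mathsf T}$ with $\lambda=1$ and $\eps=1/2$ shows that w.h.p.\ every circuit of $A^{\mathsf T}$ has weight 1. The expected number of these is $m(1-p)^n=o(1)$.

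If $p>1/2$, let $\bar A$ be the entrywise complement of $A$. The matrices $A^{\mathsf T}$ and $\bar A^{\mathsf T}$ agree on vectors of even weight, so w.h.p.\ $\ker A^{\mathsf T}$ has no nonzero such vector. By \eqref{eq:pi}, its expected number of odd-weight vectors is at most $2^{m-n}=o(1)$.

For the second claim, the number of equations reading $0=1$ is binomial with mean $m(1-p)^n/2\to\infty$.
\end{proof}

Near the separation threshold, the only light vectors come from constant columns.

\begin{lemma}\label{lem:window}
Under the hypotheses of Theorem~\ref{thm:sep}, $\Pr[D>2]$ has the stated limit, and for $\eps\in(0,\delta)$ w.h.p.\ $D\le2$ or $D>(\delta-\eps)n$.
\end{lemma}
\begin{proof}
Let $B=A$ if $p=q$, and $B=\bar A$ if $p=1-q$. The number $X$ of zero columns of $B$ is binomial with mean $n(1-q)^m\to e^{-c}$. If $c=-\infty$, then w.h.p.\ $X\ge2$, so $A$ has two equal columns and $D\le2$.

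Otherwise $X$ converges in law to $\Po(e^{-c})$. By Lemma~\ref{lem:circuits}, w.h.p.\ every vector of $\ker B$ of weight at most $(\delta-\eps)n$ is supported on zero columns. For $p=q$ this gives $D=1$ if $X\ge1$, and $D>(\delta-\eps)n$ if $X=0$.

For $p=1-q$, the kernels of $A$ and $B$ have the same even-weight vectors. By \eqref{eq:pi}, the expected number of odd-weight vectors of $K$ of weight at most $(\delta-\eps)n$ is at most $2^{H(\delta-\eps)n-m}=o(1)$. So w.h.p.\ $D=2$ if $X\ge2$, and $D>(\delta-\eps)n$ if $X\le1$.
\end{proof}

The lower bounds on the step length come from paths in the bipartite incidence graph of variables and clauses. One argument serves for both growing and bounded width.

\begin{lemma}\label{lem:paths}
W.h.p.\ $K_{w-1}\ne K_w$ in each of the following cases:
\begin{enumerate}
\item $np\to d\in(0,\infty)$ and $w=\lfloor c_0\ln n\rfloor+1$, where $c_0=c_0(s,d)>0$ is small enough;
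\item $np\to\infty$ and $w=\lfloor(1-\eps)\ln n/(snp)\rfloor\ge1$, where $\eps\in(0,1)$ is fixed.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $w=O(\ln n)$ and $p=O(\ln n/n)$. Consider a random incidence graph with edge probability $p$ on $m'$ clauses and $n'$ variables, of which $f$ are marked, where $f,m'\ge2w$. Let $X$ count the components that are paths with $w-1$ clauses and $w$ variables, all marked. Then
\[
\E X\ge\tfrac12(f/2)^w(m'p^2/2)^{w-1}(1-p)^{w(n'+m')}.
\]
Distinct components are disjoint, so $\E[X(X-1)]\le(1-p)^{-2w^2}(\E X)^2=(1+o(1))(\E X)^2$. By Chebyshev's inequality, $X>0$ w.h.p.\ if $\E X\to\infty$.

(a) Use the whole formula and mark every variable. Then $\E X\ge nC^{-w}$ for a constant $C$, and this tends to infinity for small $c_0$. The variables of such a path form a vector of $K$ of weight $w$. Every vector of $K$ is constant on the path, so every vector of $K_{w-1}$ vanishes there.

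(b) Set aside $m'=\lceil1/p\rceil=o(n)$ rows and expose the matrix $A_0$ of the other rows. Let $U$ be the union of the supports of the vectors in $\ker A_0$ of weight at most $\delta n/2$. By Lemma~\ref{lem:circuits}, w.h.p.\ $|U|\le ne^{-(m-m')p/2}\le1/p$. Mark the zero columns of $A_0$. They lie in $U$, and w.h.p.\ their number is $f\ge ne^{-snp}/2\ge n^\eps/2$. For the graph between $U$ and the rows set aside,
\[
\E X\ge\frac{ne^{-snpw}}{8e^3}\left(\frac{np}{8e^3}\right)^{w-1}=\Omega(n^\eps).
\]
A path counted by $X$ again gives a vector of $K$ of weight $w$. Every lighter vector of $K$ is supported in $U$, so it is constant on the path and therefore vanishes there.
\end{proof}

\subsection{Proofs for Bounded Width}

Throughout this subsection $np\to d\in(0,\infty)$ and $d\ne d_s$. Constants depend only on $s$ and $d$ unless we say otherwise.

We take from Achlioptas and Molloy \cite{AM} the plan of peeling for a bounded number of rounds, after which variables of degree one are rare and those of degree two are subcritical. In our model, clauses of width one produce a linear-size 2-core for every $d$, so the appearance of the core does not mark the transition. We instead compare the two extreme runs of Warning Propagation, as \cite{CCKLR} does for square matrices. The function $\Phi$ is the one in the rank formula of \cite{CEGHR,CCKLR}, although we do not use that formula. After contracting the variables of degree two, we obtain both connectivity and separation from one weighted count, Lemma~\ref{lem:atoms}.

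We begin by analysing the equations \eqref{eq:fix}.

\begin{lemma}\label{lem:fix}
We have $x_+y_+<1$. If $d<d_s$, then \eqref{eq:fix} has a unique solution. If $d>d_s$, then $\Sigma>0$.
\end{lemma}
\begin{proof}
The system \eqref{eq:fix} is equivalent to $ye^{-y}=sxe^{-x}$ and $\ln d=\ln x+y$. Since $s<1$, the first equation defines two smooth branches over $x\in(0,\infty)$, a lower one with $y<1$ and an upper one with $y>1$. Along either branch,
\[
\frac{\mathrm d}{\mathrm dx}(\ln x+y)=\frac{1-xy}{x(1-y)}.
\]
By \eqref{eq:ds}, the only point of the branches with $xy=1$ is $(\xi,1/\xi)$, which is on the upper one.

On the lower branch, therefore, $xy<1$ and $\ln x+y$ increases from $-\infty$ to $\infty$. This gives exactly one solution for each $d$. On the upper branch, $\ln x+y=\ln(y/s)+x$ tends to $\infty$ at both ends. So it decreases to $\ln d_s$ for $x<\xi$, where $xy<1$, and increases for $x>\xi$, where $xy>1$. This gives no solution if $d<d_s$ and two if $d>d_s$. The solution with the largest $y$ has the smallest $x$, so the first two claims follow.

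Let $d>d_s$ and write $(x,y)=(x_+,y_+)$, so that $x<1<y$. By \eqref{eq:fix},
\begin{equation}\label{eq:phiplus}
\Phi(x)=(1+y)e^{-y}+se^{-x}-s,
\end{equation}
while $\Phi(y)=e^{-sx}+s(1+y)e^{-y}-s$. Since $e^{-sx}\ge e^{-x}(1+(1-s)x)$,
\[
\Phi(y)-\Phi(x)\ge(1-s)\bigl((1+x)e^{-x}-(1+y)e^{-y}\bigr)>0.
\]
Thus $x_+$ does not maximize $\Phi$ on $[0,\infty)$. Now $\Phi'(u)=se^{-u}(d\exp(-sde^{-u})-u)$ is positive at 0 and negative for $u\ge d$, so the maximum is attained at the $x$-coordinate of one of the three solutions. At a solution, $\Phi''$ has the sign of $xy-1$, which rules out the middle one. The maximum is therefore at $x_-$, and $\Sigma>0$.
\end{proof}

It is convenient to generate $A$ from a multigraph $G$. Define $\kappa$ by $1-2p=e^{-2\kappa}$, so that $n\kappa\to d$. Join each clause to each variable by an independent $\Po(\kappa)$ number of edges. The multiplicities modulo 2 have exactly the law of $A$. Degrees count multiplicity, and a vector $z$ \emph{satisfies} a clause if an even number of edges join the clause to the support of $z$.

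We use two standard properties of $G$. First, for each fixed radius, the empirical distribution of neighbourhoods converges in probability to that of the branching process in which variables have $\Po(sd)$ children and clauses have $\Po(d)$ children. Second, the degrees on each side are independent Poisson variables, so by Chebyshev's inequality w.h.p.
\begin{equation}\label{eq:deg}
\sum_{u\in V(G)}e^{\deg u}=O(n).
\end{equation}
The bound \eqref{eq:deg} lets us pass from convergence of frequencies to convergence of the degree-weighted sums below. We also need to know that connected sets grow slowly.

\begin{lemma}\label{lem:nbhd}
There is a constant $C$ such that w.h.p.\ every connected set $S$ of vertices of $G$ has at most $C(|S|+\ln n)$ neighbours outside $S$.
\end{lemma}
\begin{proof}
Let $N=n+m$. The expected number of connected $k$-sets is at most $\binom Nkk^{k-2}\kappa^{k-1}\le ne^{O(k)}$. The number of edges leaving a given $k$-set is independent of the edges inside it and is dominated by $\Po(kN\kappa)$. So it exceeds $a$ with probability at most $e^{2kN\kappa-a}$. Take $a=C(k+\ln n)$ with $C$ large, and sum over $k$.
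\end{proof}

We now define the peeling process. Let $\cC_0$ be the set of all clauses, and let $\deg_t(v)$ be the number of edges from the variable $v$ to $\cC_t$. Obtain $\cC_{t+1}$ from $\cC_t$ by deleting every clause adjacent to a variable with $\deg_t(v)=1$. For each deleted clause, choose one such variable as its \emph{pivot}.

Let $G_t$ be the subgraph on $\cC_t$ and all the variables. Let it have $n_k$ variables of degree $k$, $m_k$ clauses of degree $k$, and $M$ edges. Call $v$ \emph{heavy} if $\deg_t(v)\ge3$. For a set $T$ of heavy variables put $h(T)=\sum_{v\in T}\deg_t(v)$, and let $T(z)$ be the set of heavy variables in the support of $z$. We write $X\simeq a$ if, for every $\eta>0$ and every sufficiently large fixed $t$, w.h.p.\ $|X-a|\le\eta$.

\begin{lemma}\label{lem:peel}
Write $(x,y)=(x_+,y_+)$.
\begin{enumerate}
\item Given $\cC_t$ and the degrees in $G_t$, the graph $G_t$ is distributed as a uniformly random pairing of variable half-edges with clause half-edges.
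\item We have $n_0/n\simeq(1+y)e^{-y}$, $n_1/n\simeq0$, and $n_k/n\simeq e^{-y}y^k/k!$ for $k\ge2$. Also $m_k/n\simeq se^{-d}(d-x)^k/k!$, $|\cC_t|/n\simeq se^{-x}$, and $M/n\simeq y(1-e^{-y})$.
\item If $d<d_s$, then $\max_{z\in K}h(T(z))/n\simeq0$.
\item W.h.p.\ $\dim K\ge(\Phi(x_-)-o(1))n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition also on the edges at the deleted clauses. A variable with $\deg_j(v)=1$ for some $j<t$ has no edge in $G_t$. By induction on $j$, replacing $G_t$ by any multigraph with the same degrees therefore leaves the first $t$ rounds unchanged. Each such multigraph has probability inversely proportional to the product of the factorials of its multiplicities. This is the law of a uniform pairing.

(b) At each time $t\ge0$, let every edge $e=av$, with clause $a$ and variable $v$, carry a clause message and a variable message, each either on or off.
\begin{itemize}
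\item The variable message of $e$ is on at time $t$ if some other edge at $v$ has its clause message on at time $t$.
\item The clause message of $e$ is on at time $t+1$ if all other edges at $a$ have their variable messages on at time $t$.
\end{itemize}
The \emph{upper run} starts with all clause messages on, and the \emph{lower run} starts with all of them off. The rules are monotone, so the upper run decreases, the lower run increases, and the upper dominates the lower. Let $N_t(v)$ and $N'_t(v)$ count the edges at $v$ whose clause message is on at time $t$ in the upper and lower run, respectively.

In the branching process, $N_t$ has law $\Po(y_t)$. The numbers of off and on variable messages at a clause are independent, with laws $\Po(x_t)$ and $\Po(d-x_t)$. Here
\[
y_0=sd,\qquad x_t=de^{-y_t},\qquad y_{t+1}=sde^{-x_t}.
\]
The same holds for the lower run, with parameters $x'_t,y'_t$ started from $y'_0=0$. By monotonicity, $y_t\downarrow y_+$ and $y'_t\uparrow y_-$.

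We claim that $a\in\cC_t$ exactly when all variable messages at $a$ are on at time $t-1$ of the upper run. This holds for $t=0$ if we regard them as on at time $-1$. Suppose it holds for $t$. Then an edge lies in $G_t$ exactly when its clause message is on at time $t$ and its variable message is on at time $t-1$. It follows that
\begin{equation}\label{eq:degt}
\deg_t(v)=
\begin{cases}
N_t(v)&\text{if $t=0$ or }N_{t-1}(v)\ge2,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
For $a\in\cC_t$, the variable message of an edge $av$ is on at time $t$ exactly when $N_t(v)\ge2$, and by \eqref{eq:degt} this means $\deg_t(v)\ge2$. Together with monotonicity, this proves the claim for $t+1$.

Part (b) now follows from the claim, \eqref{eq:degt} and local convergence. For $n_1$, note that $\deg_t(v)=1$ forces $N_{t-1}(v)>N_t(v)$, so w.h.p.\ $n_1\le(y_{t-1}-y_t+o(1))n$.

(c) By induction on $t$, if $N'_t(v)\ge1$ then $z_v=0$ for every $z\in K$. Hence, w.h.p., for all $z\in K$,
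\[
h(T(z))\le\sum_v\bigl(N_t(v)-N'_t(v)\bigr)=(y_t-y'_t+o(1))n.
\]
When $d<d_s$, Lemma~\ref{lem:fix} gives $y_t-y'_t\to0$.

(d) Let $U=\{v:N'_{t+1}(v)=0\}$. A clause with at most one off variable message at time $t$ of the lower run has no neighbour in $U$. Since $\dim K$ is at least $|U|$ minus the number of clauses adjacent to $U$, w.h.p.
\[
\dim K/n\ge e^{-y'_{t+1}}-s\bigl(1-(1+x'_t)e^{-x'_t}\bigr)-o(1)=\Phi(x'_t)-o(1).
\]
Now let $t\to\infty$.
\end{proof}

A \emph{block} is a component of the subgraph of $G_t$ induced by $\cC_t$ and the variables of degree two. Its \emph{size} $\|B\|$ is the sum of the $G_t$-degrees of its clauses. The inequality $x_+y_+<1$ makes blocks small, with constants that do not depend on $t$.

\begin{lemma}\label{lem:blocks}
There are constants $\theta,C_1>0$ such that, for every sufficiently large fixed $t$, w.h.p.\ $\sum_Be^{3\theta\|B\|}\le C_1n$.
\end{lemma}
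\begin{proof}
Condition on $\cC_t$ and the degrees in $G_t$, and explore the block $B(a)$ of a clause $a$. Initially the half-edges of $a$ are active. In each step, expose the partner of an active half-edge. If the partner belongs to a variable of degree two, also expose the partner of that variable's other half-edge. Paired half-edges cease to be active. If the step reaches a new clause, of degree $k$, its other $Z=k-1$ half-edges become active. Otherwise, and after the exploration ends, put $Z=0$.

Write $(x,y)=(x_+,y_+)$. During the first $\sqrt n$ steps, for fixed $\tau\in(0,1/2)$, Lemma~\ref{lem:peel} and \eqref{eq:deg} give
\begin{align*}
\E\bigl[e^{\tau(Z-1)}\mid\text{past}\bigr]
&\le e^{-\tau}\left(1+\frac{2n_2\sum_kkm_k(e^{\tau(k-1)}-1)}{(M-2\sqrt n)^2}\right)\\
&\simeq e^{-\tau}\left(1+\frac{xy}{d-x}\Bigl(e^{(d-x)(e^\tau-1)}-1\Bigr)\right).
\end{align*}
The last expression equals 1 at $\tau=0$, with derivative $xy-1<0$. Fix $\tau$ and $\theta>0$ for which it is less than $e^{-8\theta}$. For large $t$, w.h.p.\ the degrees are such that the first bound is also less than $e^{-8\theta}$ and $\sum_{a\in\cC_t}e^{\deg a}=O(n)$. Assume this.

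Each step uses at most two clause half-edges. So if $\|B(a)\|\ge2\ell$, the exploration lasts at least $\ell$ steps, and $\deg a+\sum_{i\le\ell}(Z_i-1)\ge0$. For $\ell\le\sqrt n$ this has probability at most $e^{\tau\deg a-8\theta\ell}$. Summing over $a$, we see that w.h.p.\ no block has size above $\sqrt n$, and that blocks of size $j\le\sqrt n$ contribute $O(ne^{-\theta j})$ in expectation to $\sum_Be^{3\theta\|B\|}$.

By Markov's inequality, blocks of size above $\ln\ln n$ w.h.p.\ contribute $o(n)$. The contribution of the other blocks has mean $O(n)$, and changes by $O((\ln n)^{3\theta})$ when two pairs are switched. By Azuma's inequality for the martingale that exposes one pair at a time \cite{McD}, it is w.h.p.\ within $n^{2/3}$ of its mean.
\end{proof}

Call a block \emph{open} if it is adjacent to a variable of degree one in $G_t$, and \emph{closed} otherwise. Call a set of heavy variables \emph{even} if it sends an even number of edges to every closed block. Adding up the equations of a closed block shows that $T(z)$ is even for every $z\in K$. An \emph{atom} is a minimal nonempty even set, so every even set is a disjoint union of atoms.

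Let $W(T)$ be the total size of the blocks adjacent to $T$, and note that $|T|\le W(T)$. For $\zeta>0$ put
\[
\Xi_\zeta=\sum_{\text{atoms }T:\ h(T)\le\zeta^2n}e^{\theta W(T)}.
\]
The next lemma is the main estimate. An atom must either meet many open blocks or close many cycles, and both are unlikely.

\begin{lemma}\label{lem:atoms}
There is a constant $C_2$ with the following property. For every sufficiently small $\zeta>0$ and every fixed $t\ge t_0(\zeta)$, there is an event $\mathcal E$ of probability $1-o(1)$ with $\E[\Xi_\zeta\mathbf 1_{\mathcal E}]\le C_2\zeta n$.
\end{lemma}
\begin{proof}
Expose $\cC_t$, the degrees in $G_t$, and all pairs at variables of degree one or two. This determines the blocks and which of them are open. Let $\mathcal E$ be the event that at least $2n/C$ clause half-edges remain unpaired and
\begin{equation}\label{eq:event}
\sum_B\|B\|e^{2\theta\|B\|}\le Cn,\qquad \sum_{B\text{ open}}\|B\|e^{\theta\|B\|}\le\zeta n.
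\end{equation}
For a suitable constant $C$ and all large $t$, this event holds w.h.p.\ by Lemmas~\ref{lem:peel}(b) and~\ref{lem:blocks}. For the second sum, there are at most $n_1$ open blocks, so Cauchy--Schwarz bounds it by $O(\sqrt{n_1n})$. Condition on an outcome in $\mathcal E$, and assume $\zeta^2\le\min(1,1/C)$.

Fix a set $T$ of $k$ heavy variables with $h=h(T)\le\zeta^2n$, and order its half-edges. They land in a prescribed sequence of blocks $B_1,\dots,B_h$ with probability at most $\prod_i(C\|B_i\|/n)$. Label position $i$ as \emph{open} if $B_i$ is open, as \emph{new} if $B_i$ is closed and has not occurred earlier, and as a \emph{repeat} otherwise. Fix a pattern of labels with $j$ open positions, $\nu$ new positions and $\rho$ repeats.

If the new blocks have total size $w$, then summing over the blocks at the repeats gives a factor of at most
\[
(Cw/n)^\rho\le\bigl(Ch/(\theta n)\bigr)^\rho e^{\theta w},
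\]
because $(\theta w)^\rho\le\rho!\,e^{\theta w}\le h^\rho e^{\theta w}$. Also $W(T)\le w+\sum_{i\text{ open}}\|B_i\|$. We now sum over the new and the open blocks using \eqref{eq:event}. This shows that the pattern contributes at most
\[
C_3^{\,h}\,\zeta^j(h/n)^\rho
\]
to $\E[e^{\theta W(T)}]$, where $C_3$ does not depend on $\zeta$ or $t$.

Suppose that $T$ is an atom. Each closed block that it meets is met at least twice, so $\nu\le\rho$ and $j+2\rho\ge h$. By minimality, the bipartite multigraph between $T$ and these closed blocks is connected. It has $k+\nu$ vertices and $\nu+\rho$ edges, so $g=\rho-k+1\ge0$. Since $h\ge3k$,
\[
j+2g\ge h-2k\ge h/3.
\]
As $h/n\le\zeta^2$, each pattern that an atom can have contributes at most $C_3^{\,h}(h/n)^{k-1}\zeta^{h/3}$. There are at most $3^h$ patterns, and at most $n^k/k!$ sets $T$ with given $k$ and $h$. The conditional expectation of $\Xi_\zeta$ is therefore at most
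\[
n\sum_{h\ge3}(3C_3\zeta^{1/3})^h\sum_{k\ge1}\frac{h^{k-1}}{k!}
\le n\sum_{h\ge3}(3eC_3\zeta^{1/3})^h\le C_2\zeta n
\]
for all sufficiently small $\zeta$.
\end{proof}

We next convert atoms into light vectors of $K$. Let $K^0=\{z\in K:T(z)=\emptyset\}$.

\begin{lemma}\label{lem:lift}
Fix a sufficiently small $\zeta>0$ and then a sufficiently large $t$. There is a constant $C_0$, which may depend on $t$, such that w.h.p.:
\begin{enumerate}
\item every $z\in K$ with $h(T(z))\le\zeta^2n$ lies in $K_{C_0\ln n}$;
\item $\dim K^0\le n_0+n_1-(m-|\cC_t|)+o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:blocks}, w.h.p.\ every block has size $O(\ln n)$. By Lemma~\ref{lem:atoms}, w.h.p.\ $\Xi_\zeta\le n^2$, so every atom with $h(T)\le\zeta^2n$ has $W(T)\le(2/\theta)\ln n$. Assume these events and that of Lemma~\ref{lem:nbhd}.

The pivot of a clause in $\cC_j\setminus\cC_{j+1}$ has one edge to that clause and no other edge to $\cC_j$. So the first $t$ rounds have $m-|\cC_t|$ distinct pivots, all of degree zero in $G_t$. No nonzero vector of $K$ is supported on these pivots, as it would violate the clause of a pivot from the latest round represented in its support.

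Suppose that $z'$ satisfies all clauses of $\cC_t$ and is supported in a connected set $S$ of $O(\ln n)$ vertices. For $j=t-1,\dots,0$ in turn, flip the pivots of the violated clauses of $\cC_j\setminus\cC_{j+1}$. The result is a vector of $K$, which we call the \emph{completion} of $z'$. It agrees with $z'$ outside the pivots. A violated clause is adjacent to the current support, so the completion is supported within distance $2t$ of $S$. By $2t$ applications of Lemma~\ref{lem:nbhd}, its weight is at most $C_0\ln n$ for a suitable $C_0$.

(a) First let $z\in K^0$. Split the non-pivot part of its support into pieces. Each variable of degree zero in $G_t$ is a piece, and for each block, the variables of degree one or two attached to that block form a piece. Every piece satisfies $\cC_t$ and has a completion. The sum of the completions agrees with $z$ outside the pivots, so it equals $z$. Thus $K^0\subseteq K_{C_0\ln n}$.

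Next let $T$ be an atom with $h(T)\le\zeta^2n$, and start from its indicator vector. A block with an odd number of violated clauses must be open, and we make the number even by flipping an adjacent variable of degree one. In each block we then pair up the violated clauses, and for each pair flip the variables along a path in the block that joins it. The resulting vector satisfies $\cC_t$ and is supported in a connected set of $O(W(T))$ vertices. Its completion $z_T$ lies in $K_{C_0\ln n}$ and has $T(z_T)=T$.

Finally, let $z\in K$ have $h(T(z))\le\zeta^2n$. Split $T(z)$ into atoms and subtract the corresponding vectors $z_T$ from $z$. The remainder lies in $K^0$, which proves (a).

(b) Suppose that $z\in K^0$ vanishes on the non-pivot variables of degree zero, on the variables of degree one, and on the variables in blocks that contain a cycle. Working inwards from the leaves, we see that it vanishes on the other blocks too. It is then supported on pivots, so $z=0$.

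It therefore suffices to show that blocks with a cycle have total size $o(n)$. Fix $j$. By Lemma~\ref{lem:blocks}, blocks of size above $j$ have total size $O(ne^{-\theta j})$. A block of size at most $j$ with a cycle contains a cycle of $G$ of length at most $j$, and the expected number of such cycles is bounded as $n\to\infty$. Since $j$ is arbitrary, the claim follows.
\end{proof}

The last lemma assembles these estimates and completes the proof of Theorem~\ref{thm:const}.

\begin{lemma}\label{lem:final}
There are constants $C_0,\gamma>0$ such that w.h.p.\ $K_{C_0\ln n}=K_{\gamma n}$. If $d<d_s$, this space is w.h.p.\ all of $K$. If $d>d_s$, its codimension in $K$ is w.h.p.\ at least $(\Sigma-o(1))n$.
\end{lemma}
\begin{proof}
By \eqref{eq:deg} and Cauchy--Schwarz, w.h.p.
\begin{equation}\label{eq:cs}
h(T(z))=O\bigl(\sqrt{n|z|}\bigr)\qquad\text{for all $z$ and all $t$.}
\end{equation}
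Fix $\zeta$ and $t$ as in Lemma~\ref{lem:lift}. For small enough $\gamma$, \eqref{eq:cs} and Lemma~\ref{lem:lift}(a) give $K_{C_0\ln n}=K_{\gamma n}$. If $d<d_s$ and $t$ is large enough, Lemma~\ref{lem:peel}(c) shows that w.h.p.\ Lemma~\ref{lem:lift}(a) applies to every $z\in K$.

Let $d>d_s$. Keep $C_0$ and $\gamma$, and let $\eta>0$. Now take a new, arbitrarily small $\zeta$ and a new $t$ that is large in terms of $\zeta$ and $\eta$. By \eqref{eq:cs}, w.h.p.\ every $z\in K$ of weight at most $C_0\ln n$ has $h(T(z))\le\zeta^2n$. So the projection of $K_{C_0\ln n}$ onto the heavy variables lies in the span of the atoms that appear in $\Xi_\zeta$. There are at most $\Xi_\zeta$ of these, and hence
\[
\dim K_{C_0\ln n}\le\Xi_\zeta+\dim K^0.
\]
By Lemma~\ref{lem:atoms}, $\Pr[\Xi_\zeta>\eta n]\le C_2\zeta/\eta+o(1)$. By Lemmas~\ref{lem:lift}(b) and~\ref{lem:peel}(b) and by \eqref{eq:phiplus}, w.h.p.\ $\dim K^0\le(\Phi(x_+)+\eta)n$. The space $K_{C_0\ln n}$ does not depend on the new parameters, so letting $\zeta\to0$ shows that w.h.p.\ $\dim K_{C_0\ln n}\le(\Phi(x_+)+2\eta)n$. As $\eta$ is arbitrary, Lemma~\ref{lem:peel}(d) gives the stated codimension.
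\end{proof}

\section{Conclusion}

For a fixed XOR-clause density $s\in(0,1)$, the solution space passes through three transitions as $p$ increases to $1/2$. At $p=d_s/n$ the solutions of the planted formula shatter. At $p=\ln n/n$ the unplanted formula becomes satisfiable, and its solutions are already shattered. At $p=\ln n/(sn)$ the clusters shrink to single points. Once the expected width tends to infinity, shortening the XOR-clauses has no first-order effect on the distance between clusters.

These results concern geometry and do not give lower bounds on solver runtime. For bounded expected width, they leave open the behaviour at $d=d_s$ and the best values of $C_0$ and $\gamma$, and they bound the number of clusters only from below.

\begin{thebibliography}{99}\small
\bibitem{AM} D.~Achlioptas and M.~Molloy. The solution space geometry of random linear equations. \emph{Random Structures \& Algorithms} 46:197--231, 2015.
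\bibitem{AGK} R.~Ahlswede, P.~G\'acs and J.~K\"orner. Bounds on conditional probabilities with applications in multi-user communication. \emph{Z.\ Wahrscheinlichkeitstheorie verw.\ Gebiete} 34:157--177, 1976.
\bibitem{ACGM} P.~Ayre, A.~Coja-Oghlan, P.~Gao and N.~M\"uller. The satisfiability threshold for random linear equations. arXiv:1710.07497.
\bibitem{BF} A.~Barg and G.~D.~Forney, Jr. Random codes: minimum distances and error exponents. \emph{IEEE Trans.\ Inform.\ Theory} 48(9), 2002.
\bibitem{CCKLR} A.~Coja-Oghlan, O.~Cooley, M.~Kang, J.~Lee and J.~B.~Ravelomanana. The sparse parity matrix. arXiv:2107.06123.
\bibitem{CEGHR} A.~Coja-Oghlan, A.~Erg\"ur, P.~Gao, S.~Hetterich and M.~Rolvien. The rank of sparse random matrices. In \emph{Proc.\ of SODA}, 2020.
\bibitem{DMV} J.~M.~Dudek, K.~S.~Meel and M.~Y.~Vardi. The hard problems are almost everywhere for random CNF-XOR formulas. In \emph{Proc.\ of IJCAI}, 2017.
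\bibitem{GM} P.~Gao and M.~Molloy. Inside the clustering window for random linear equations. arXiv:1512.06657.
\bibitem{HHLT} J.~Hao, H.~Huang, G.~Livshyts and K.~Tikhomirov. Distribution of the minimal distance of random linear codes. arXiv:1912.12833.
\bibitem{IKKM} M.~Ibrahimi, Y.~Kanoria, M.~Kraning and A.~Montanari. The set of solutions of random XORSAT formulae. arXiv:1107.5377.
\bibitem{Kol} V.~F.~Kolchin. \emph{Random Graphs}. Cambridge University Press, 1999.
\bibitem{LS} S.~Litsyn and V.~Shevelev. On ensembles of low-density parity-check codes: asymptotic distance distributions. \emph{IEEE Trans.\ Inform.\ Theory} 48(4), 2002.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{MRRSW} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas and M.~Wootters. LDPC codes achieve list decoding capacity. arXiv:1909.06430.
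\bibitem{Silas} S.~Silas. The list size of random linear and LDPC codes at capacity. arXiv:2609.06570.
\bibitem{Wad} T.~Wadayama. On undetected error probability of binary matrix ensembles. arXiv:0705.3995.
\bibitem{ZCSE} S.~Zhao, S.~Chaturapruek, A.~Sabharwal and S.~Ermon. Closing the gap between short and long XORs for model counting. In \emph{Proc.\ of AAAI}, 2016.
\end{thebibliography}

\end{document}
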